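# Network Shuffling in Plain Sight: Near-Uniform Permutations from Observed Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network shuffling replaces the trusted shuffler of differential privacy by random walks of messages on a graph. Its original analysis assumes that the traffic is hidden and that users do not collude. We show that the protocol implements the shuffler itself without either assumption. Our adversary sees every transmission and the internal state of an arbitrary set of users. This set is fixed in advance, its members follow the protocol, and packets are ideally encrypted.

Consider any ergodic reversible walk, any nonempty set of honest users, $m\ge2$ messages and $\delta\le1/4$. We prove that after

$$O\big(t_{\rm mix}(\delta/m)+(1+t_{\rm meet})\log(m/\delta)\big)$$

rounds, with probability $1-\delta$ over the traffic, each of the $m!$ assignments of messages to outputs has conditional probability $(1\pm\delta)/m!$. Here $t_{\rm meet}$ is the median time, from stationarity, until a given message meets another at an honest user. For lazy walks on at least three vertices and worst-case initial placement, this number of rounds is optimal up to a universal constant, for every graph and every coalition.

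Consequently, every shuffle-model protocol with a fixed number of messages per user can be run without a shuffler. With one report per user, on a graph with $n$ vertices and spectral gap $\alpha$, $O(\alpha^{-1}\log(n/\delta))$ rounds suffice whenever honest users hold a constant fraction of both the vertices and the total degree.

## 1 Introduction

In the shuffle model of differential privacy (DP), a trusted party permutes the users' messages before a server reads them [6, 10]. The permutation amplifies the privacy of locally randomized reports [11]. With a few messages per user, it allows summation with the accuracy of a trusted curator [2, 12].

Liew, Takahashi, Takagi, Kato, Cao and Yoshikawa [17] proposed to remove the trusted party. In their *network shuffling* protocol, each report performs a random walk among the users before it is delivered. They prove privacy amplification after $O(\alpha^{-1}\log n)$ rounds, assuming that the adversary cannot analyze traffic and that users do not collude. When these assumptions fail, they retain only the local guarantee.

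Both assumptions are hard to meet. In the motivating application,, instant messaging, the server itself carries every hop. A report that walks for many rounds is also likely to visit a dishonest user. Whether network shuffling can replace a shuffler therefore depends on the following question: *given all of the traffic and everything a coalition knows, how many rounds does it take for the whole permutation to become uniform?*

### 1.1 Our Contributions

There are two evident obstacles. The walks must forget where they started, and every message must at some time share an honest user with another message. We show that these are essentially the only obstacles. All results concern synchronous rounds, ideal encryption and a passive coalition chosen in advance (Section 3).

- **A full shuffle.** For every ergodic reversible walk and nonempty honest set, $O(t_{\rm mix}(\delta/m)+(1+t_{\rm meet})\log(m/\delta))$ rounds make the permutation pointwise near-uniform given the traffic, except with probability $\delta$ (Theorem 5.1). No cover traffic or minimum load is needed.
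- **A matching lower bound.** For worst-case placement, this bound is tight on each instance, up to a universal factor and an additive $O(\log(m/\delta))$. The additive term disappears for lazy walks on at least three vertices (Theorem 5.2).
- **Transfer of privacy guarantees.** Shuffle-model guarantees with fixed message counts carry over, including multi-message ones. Pure DP carries over conditionally on a likely event that depends only on the public traffic (Corollary 5.3).
- **Changing networks.** An analogous upper bound holds for directed networks and coalitions that change according to a fixed schedule, provided the walks share a stationary distribution (Theorem 5.6).

| Work | Network | Traffic | Colluding relays | Guarantee | Rounds |
|---|---|---|---|---|---|
| [17, 23] | general | hidden | none | amplification | $O(\alpha^{-1}\log n)$ |
| [14] | complete | partly hidden | – | total variation | $O(\log n)$ |
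| [1] | complete, polylogarithmic load | visible | constant fraction | statistical privacy | polylogarithmic |
| [13] | general | visible | outside observer | total variation | upper bound via mixing time |
| **This work** | general, any load | visible | any proper subset | pointwise, whole permutation | tight for lazy walks |

*Table 1: Analyses of relaying along random routes.*

## 2 Preliminaries and Notations

**Terminology.** There is a set $V$ of $n\ge2$ users, of which a nonempty subset $H$ is *honest*. There are $m\ge2$ honest messages. The *placement* $o\in V^m$ lists the users at which they enter the network. Logarithms are natural, and $c,C$ denote positive universal constants.

We write $U_K$ for the uniform distribution on a subgroup $K$ of the symmetric group $S_m$, and $U=U_{S_m}$. The convolution $\mu*\mu'$ is the law of $gg'$ for independent $g\sim\mu$ and $g'\sim\mu'$. Total variation distance is denoted by $TV$, and

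$$\chi^2(\mu)=\frac1{m!}\sum_{g\in S_m}\big(m!\,\mu(g)-1\big)^2 .$$

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one honest user's data.

A shuffle-model protocol is called $(\varepsilon,\delta)$-DP if the uniformly permuted list of its honest messages is $(\varepsilon,\delta)$-DP.

### 2.2 Shuffling Techniques

**Hidden traffic.** Wu, Ohrimenko and Wirth [23] improved the amplification bound of [17] to that of a uniform shuffler, in the same threat model.

**Visible traffic.** Rackoff and Simon [20] began the study of random routing under traffic analysis, with polylogarithmic bounds on the complete network; see also [8]. The analyses in [3, 14] hide a constant fraction of the links. Ando, Lysyanskaya and Upfal [1] allow all links and a constant fraction of the relays to be observed, using polylogarithmic rounds and load.

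The closest earlier work is *mobile mixing*, by Gogolewski, Kutyłowski and Łuczak [13]. They consider walks on a graph watched by an outside observer. They obtain a total variation guarantee for a route length expressed through the mixing time. We add arbitrary coalitions, a pointwise guarantee, and upper and lower bounds that match on each instance.

**Public switching schedules.** Czumaj [7] constructed switching networks of depth $O(\log^2m)$ that shuffle $m$ items. Depth $O(\log m)$ follows from the recent analysis of the Thorp shuffle [19]. Mironov [18] determined the mixing time when the switched pairs are public and uniformly random. These schedules are either designed or drawn independently at each step. Our schedule is produced by the walks, so it is constrained by the graph and correlated over time.

**Borrowed ideas.** We use the Fourier method of Diaconis and Shahshahani [9]. Goodrich and Mitzenmacher [15] measure the anonymity of single messages by a sum of squares, and we apply this idea in every representation. Splitting a walk operator into resampling and a contraction is standard for expander walks [21]; we do it separately for each walker. The second-moment step in Lemma 6.3 follows the classical proof of the energy inequality for increasing processes.

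## 3 Shuffling without Hidden Traffic

### 3.1 Our Threat Model and Assumptions

**Complete traffic analysis.** The adversary knows the placement. In every round it sees each user's ordered list of outgoing packets and their destinations, including the packets that the user keeps. It reads every delivered message and knows who delivered it and in which position.

**Arbitrary passive collusion.** The server and all users outside $H$ share their internal states. They follow the protocol, and $H$ does not depend on the protocol's coins.

**Ideal encryption.** Before delivery, a packet reveals neither its content nor its correspondence with a packet on the other side of an honest user. This is the usual abstraction of onion encryption [1, 5], with the sender sampling the walk in advance. Encrypting reports only to the server and on each link, as in [17], would not suffice here, since a colluding user could pass a report to the server for early decryption.

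**Public message counts.** Rounds are synchronous, and the number of messages sent by each user does not depend on the data.

## 4 The Protocol

### 4.1 Random Walks on Graphs

Let $P$ be an irreducible, aperiodic transition matrix on $V$, reversible with respect to $\pi$. Let $\sigma$ be the largest modulus of an eigenvalue other than $1$, and let $\alpha=1-\sigma$. Put

$$d(t)=\max_vTV(P^t(v,\cdot),\pi),\qquad \bar d(t)=\max_{v,v'}TV(P^t(v,\cdot),P^t(v',\cdot)),$$

and $t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}$. We use the standard inequalities [16]

$$d\le\bar d\le2d,\qquad \bar d(s+t)\le\bar d(s)\,\bar d(t),\qquad \sigma^t\le2d(t)\le\sigma^t\pi_{\min}^{-1/2}.\tag{1}$$

The walk is *lazy* if $P(v,v)\ge1/2$ for all $v$. Taking the trace shows that a lazy walk with $n\ge3$ has $\sigma\ge1/4$.

### 4.2 Reporting Protocol

We study the "all" protocol of [17], with the order of outgoing packets made explicit.

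> **Algorithm 1.** User $v$, in rounds $t=0,\dots,T$:
> 1. Put the packets currently held in a uniformly random order.
> 2. If $t<T$, send each packet to an independent sample from $P(v,\cdot)$.
> 3. If $t=T$, deliver the packets to the server in this order.

### 4.3 Network Shuffling as a Random Walk on Permutations

The coalition's own messages can be ignored. We give the adversary their routes and their positions in every queue. This information can be simulated, and the relative order of the honest packets in each queue remains uniform.

The adversary can join the observed hops into $m$ paths, which we call *wires*. At a colluding user it follows the true reordering. At an honest user it pretends that no reordering took place. Let $X_t(a)$ be the position of wire $a$ in round $t$, so that $X_0=o$. Each queue position receives a fresh hop, so the wires are independent $P$-walks. We call $X=(X_0,\dots,X_T)$ the *traffic*.

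A *batch* is the set of all wires at one honest user in one round, provided there are at least two. Wires in a batch *meet*. For $x\in V^m$, let $K(x)\le S_m$ consist of the permutations that preserve each batch of $x$ and fix all other wires.

In round $t$, the secret reorderings move the messages between wires by a uniform element $g_t\in K(X_t)$. These elements are independent given $X$. Message $i$ is delivered on wire $g(i)$, where $g=g_T\cdots g_0$. Given the traffic, $g$ therefore has law

$$\mu_X=U_{K(X_T)}*\cdots*U_{K(X_0)}.$$

If the messages are $y_1,\dots,y_m$, the adversary's view consists of $X$, the list $(y_{g^{-1}(a)})_{a\le m}$, and information that can be simulated from these. A trusted shuffler corresponds to replacing $\mu_X$ by $U$. Define

$$\Delta(T)=\max_{o\in V^m}\mathbb E\,TV(\mu_X,U),\qquad T^*(\delta)=\min\{T:\Delta(T)\le\delta\}.$$

**Definition 4.1 (Meeting time).** Start $m$ wires independently from $\pi$, and let $\xi\ge0$ be the first round in which wire $1$ meets another wire. Then

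$$t_{\rm meet}=\min\{s\ge0:\Pr[\xi\le s]\ge1/2\}.$$

The coalition enters our bounds only through this number.

## 5 Privacy Analysis

Throughout this section, $0<\delta\le1/4$. The three theorems are proved in Section 6.

### 5.1 Sufficient Number of Rounds

**Theorem 5.1 (Full shuffle).** Suppose that

$$T\ge C\big(t_{\rm mix}(\delta/m)+(1+t_{\rm meet})\log(m/\delta)\big).$$

Then $\Delta(T)\le\delta$. Moreover, for every placement, with probability at least $1-\delta$ over $X$,

$$\frac{1-\delta}{m!}\le\mu_X(g)\le\frac{1+\delta}{m!}\qquad\text{for all }g\in S_m.\tag{2}$$

**Proof sketch.** Cut time into windows of length $O(\alpha^{-1}+t_{\rm meet})$. A symmetry of independent walks shows that the meetings in a window cannot be concentrated on a few wires. They therefore contain $\Omega(m)$ disjoint pairs, except with exponentially small probability. We keep only the secret swaps of these pairs.

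Averaged over the pairs, the swaps contract a representation of $S_m$ with $j$ boxes below its first row by $e^{-cj}$. Successive windows are far from independent, because all $m$ walks do not mix between them. In $L^2$, however, the gap between windows acts as if it resampled all but a small random fraction of the wires. This preserves the factor $e^{-cj}$. The representations in question have total squared dimension at most $m^{2j}$, so $O(\log(m/\delta))$ windows suffice.

### 5.2 Necessary Number of Rounds

**Theorem 5.2 (Lower bound).** If $\Delta(T)\le\delta$, then:

1. $T\ge t_{\rm mix}(\delta/m)/7$;
2. $\Pr[\xi>T]\le(\delta/m)^{1/9}$;
3. if $t_{\rm meet}\ge3$, then $T\ge t_{\rm meet}\log(m/\delta)/25$.

In particular, if $\sigma\ge1/4$ or $t_{\rm meet}\ge3$, then

$$T^*(\delta)=\Theta\big(t_{\rm mix}(\delta/m)+t_{\rm meet}\log(m/\delta)\big),$$

with universal constants.

**Interpretations.** The proof of part 1 uses only the identity of the user who delivers each message. The server knows this in [17] as well. Up to constants, the whole additional cost of traffic analysis and collusion for a lazy walk is thus the meeting term. The lower bounds are for worst-case placement, which allows messages to enter at any user.

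### 5.3 Privacy Guarantees

**Corollary 5.3.** Take an $(\varepsilon,\delta_0)$-DP shuffle-model protocol with fixed message counts. Replace its shuffler by Algorithm 1, with $T$ as in Theorem 5.1. Conditionally on any traffic satisfying (2), the adversary's view is $(\varepsilon+3\delta,\,2\delta_0)$-DP. Unconditionally, it is $(\varepsilon+3\delta,\,2\delta_0+\delta)$-DP. The server receives the same multiset of messages as before.

*Proof.* The traffic is independent of the messages. Given (2), every event concerning the delivered list has probability between $1-\delta$ and $1+\delta$ times its probability under a trusted shuffler. Apply this to both datasets and use $(1+\delta)/(1-\delta)\le e^{3\delta}$. Then average over $X$. ∎

**Interpretations.** For one $\varepsilon_0$-locally private report per honest user, the bound

$$\varepsilon=O\Big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta_0)/m}\Big),\qquad \varepsilon_0\le\log\frac{m}{16\log(2/\delta_0)},$$

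of [11] carries over. So do the multi-message summation protocols of [2, 12], with noise calibrated to the honest users. When $\delta_0=0$, the conditional guarantee is pure DP. A total variation bound would not give this last conclusion.

### 5.4 Explicit Round Counts

The probability that a stationary wire is in a batch in a given round is

$$\beta=\sum_{v\in H}\pi(v)\big(1-(1-\pi(v))^{m-1}\big).$$

**Lemma 5.4.** We have $1/(2\beta)-1\le t_{\rm meet}\le\lceil1/(\alpha\beta)\rceil$.

*Proof.* The first inequality follows from $\Pr[\xi\le s]\le(s+1)\beta$.

For the second, work in $L^2(\pi^{\otimes m})$. Let $D$ be multiplication by the indicator that wire $1$ is in no batch. Then

$$\Pr[\xi>t]=\langle D\mathbf 1,(DP^{\otimes m}D)^tD\mathbf 1\rangle.\tag{3}$$

The operator $P^{\otimes m}$ has norm $\sigma$ on mean-zero functions. It is therefore $\alpha$ times the expectation operator plus $1-\alpha$ times a contraction. Hence $\|DP^{\otimes m}D\|\le\alpha(1-\beta)+1-\alpha=1-\alpha\beta$, and $\Pr[\xi>t]\le e^{-\alpha\beta t}$. ∎

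**Corollary 5.5.** Consider the simple random walk on a connected non-bipartite graph, with one report per honest user. Suppose that the honest users make up at least a fraction $h$ of both the vertices and the total degree. Then the conclusions of Theorem 5.1 hold after $O(h^{-3}\alpha^{-1}\log(n/\delta))$ rounds.

*Proof.* Honest users with $\pi(v)\ge h/(2n)$ have total mass at least $h/2$. Also $m-1\ge hn/2$. Thus $\beta\ge(h/2)(1-e^{-h^2/4})\ge h^3/16$. Apply Lemma 5.4, together with (1) and $\pi_{\min}\ge n^{-2}$. ∎

For constant $h$ and polynomially small $\delta$, this is the order of rounds already used in [17]. Two further examples follow from the results above.

- **Complete network.** Let $P(v,v')=1/n$, $m=n$ and $H=V$. Here $t_{\rm meet}=0$ and $\Pr[\xi>T]\ge e^{-(T+1)}$. Theorems 5.1 and 5.2 give $T^*(\delta)=\Theta(\log(n/\delta))$.
- **Expanders.** Take the lazy walk on a regular expander of bounded degree, with $|H|=hn$. Then $1+t_{\rm meet}=\Theta(1/\beta)$. Wherever the honest users are located,
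$$T^*(\delta)=\Theta\Big(\log n+\frac{\log(m/\delta)}{h\min\{1,m/n\}}\Big).$$

### 5.5 Changing Networks

Let the transition matrices $P_t$ and the honest sets $H_t$ vary according to a schedule fixed in advance. Reversibility is not required. Assume that, for some integer $\ell\ge1$:

**(A)** Every $P_t$ preserves the same positive distribution $\pi$. Every product of $\ell$ consecutive matrices has norm at most $1/2$ on the mean-zero functions in $L^2(\pi)$.

**(B)** If the wires start independently from $\pi$, a given wire has a meeting during any given $\ell$ consecutive rounds with probability at least $1/2$.

**Theorem 5.6.** Under (A) and (B), the conclusions of Theorem 5.1 hold for $T\ge C\ell\log\big(m/(\delta\pi_{\min})\big)$.

## 6 Detailed Privacy Analysis

Both upper bounds follow from the next statement, which is proved in Sections 6.1–6.4. When the honest set varies, $K(X_t)$ is defined using $H_t$.

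**Theorem 6.1.** Assume (A) and (B), and start the wires independently from $\pi$. If $T\ge25\ell q$ for an integer $q\ge1$, then

$$\mathbb E\,\chi^2(\mu_X)\le\sum_{j=1}^{m-1}\big(m^2e^{-cq}\big)^j .$$

### 6.1 Revealing Part of the Secret

We may replace each secret permutation by a smaller one, as long as the choice does not look ahead.

**Lemma 6.2.** For each $t$, choose a subgroup $L_t\le K(X_t)$ using only $X_0,\dots,X_t$ and independent auxiliary coins. Let $\mu'=U_{L_T}*\cdots*U_{L_0}$. Then $\mathbb E\chi^2(\mu_X)\le\mathbb E\chi^2(\mu')$.

*Proof.* Take a copy $X'$ of the traffic, with its subgroups $L_t$ and its measure $\mu'$. Given these, sample $f_t\sim U_{K(X'_t)}$ and $h_t\sim U_{L_t}$ independently for all $t$. Put $F_{-1}={\rm id}$ and $F_t=f_0\cdots f_t$. Define

$$X_t=X'_t\circ F_{t-1}^{-1},\qquad g_t=F_{t-1}(f_th_t)F_{t-1}^{-1}=F_th_tF_{t-1}^{-1}.$$

Since $f_t$ preserves $X'_t$, we also have $X_t=X'_t\circ F_t^{-1}$. Given all variables up to round $t$, the configuration $X_{t+1}=X'_{t+1}\circ F_t^{-1}$ therefore arises from $X_t$ by one independent step of each wire.

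Given the earlier variables, $X'_t$ and $h_t$, the product $f_th_t$ is uniform on $K(X'_t)$. Hence $g_t$ is uniform on $F_{t-1}K(X'_t)F_{t-1}^{-1}=K(X_t)$. So $(X_t,g_t)_{t\le T}$ has the law described in Section 4.3.

The product telescopes to $g=F_Th_T\cdots h_0$. Condition on $X'$, the auxiliary coins and all the $f_t$. These determine $X$ and $F_T$, and the conditional law of $g$ is a translate of $\mu'$. The functional $\chi^2$ is convex and translation invariant, so Jensen's inequality gives the claim. ∎

### 6.2 Meetings Are Spread over Many Wires

Fix an interval of rounds. Its *meeting graph* $\Gamma$ has the wires as vertices and joins two wires if they meet during the interval. Let $\nu(\Gamma)$ be the size of a maximum matching, and let $Z$ be the number of isolated vertices.

**Lemma 6.3.** Suppose that the wires are independent, identically distributed Markov chains. Let $w$ be the probability that a given wire has a meeting in the interval. Then

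$$\mathbb E\,\nu(\Gamma)\ge mw/16,\qquad \operatorname{Var}Z\le9m .$$

*Proof.* Let $\xi_a$ be the first meeting time of wire $a$ in the interval. If wire $b$ is in a batch in round $t$, let $\varphi_t(b)$ be the fraction of members $a$ of that batch with $\xi_a=t$. Otherwise let $\varphi_t(b)=0$. Put $\Phi_b=\sum_t\varphi_t(b)$. Then $\sum_b\Phi_b=m-Z$, so $\mathbb E\Phi_b=w$ by symmetry.

*Second moment.* Fix $t$. Within each batch of round $t$, permute the trajectories before round $t$ uniformly at random. This preserves the joint law of the wires. Indeed, given $X_t$, the pasts are independent of the futures, and the pasts of wires at the same user are independent and identically distributed.

The operation preserves the number of first meetings in each batch of round $t$. It also preserves, for every wire, whether that wire has had a meeting by the end of round $t$. So it leaves $\varphi_s(b)$ unchanged for all $s\ge t$. Averaging $\mathbf 1\{\xi_b=t\}$ over the operation gives $\varphi_t(b)$. Therefore

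$$\mathbb E\Phi_b^2\le2\sum_t\mathbb E\Big[\varphi_t(b)\sum_{s\ge t}\varphi_s(b)\Big]=2\sum_t\mathbb E\Big[\mathbf 1\{\xi_b=t\}\sum_{s\ge t}\varphi_s(b)\Big]\le2w.\tag{4}$$

*Matching.* Let $W$ be the set of the $2\nu(\Gamma)$ vertices covered by a maximum matching. A batch is a clique, so at most one of its members lies outside $W$. At least half of each batch is thus in $W$. Since $\varphi_t$ is constant on batches, $m-Z\le2\sum_{b\in W}\Phi_b$. By Cauchy–Schwarz and (4),

$$mw\le2\,\big(2\,\mathbb E\nu(\Gamma)\big)^{1/2}(2mw)^{1/2}.$$

This is the first claim.

*Variance.* Let $Z_b$ be the number of isolated vertices of $\Gamma-b$. It does not depend on wire $b$. If $b$ is isolated, then $Z-Z_b=1$.

Otherwise $Z_b-Z$ counts the wires $a$ whose only neighbor is $b$. The first batch of such a wire is $\{a,b\}$, which contributes at least $1/2$ to $\Phi_b$. Different wires $a$ give different batches. Hence $(Z-Z_b)^2\le1+4\Phi_b^2$ in both cases. The Efron–Stein inequality [4] and (4) give $\operatorname{Var}Z\le\sum_b\mathbb E(Z-Z_b)^2\le9m$. ∎

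### 6.3 Disjoint Swaps in a Representation

For a partition $\lambda$ of $k$, let $\rho_\lambda$ be the corresponding irreducible unitary representation of $S_k$, and let $d_\lambda$ be its dimension. We call $k-\lambda_1$ the *level* of $\lambda$. For $2z\le k$, let $\theta_z(\lambda)$ be the dimension of the subspace fixed by each of $z$ disjoint transpositions, divided by $d_\lambda$.

We use three standard facts [9, 22].

- *Pieri's rule.* The subspace fixed by one transposition is, as a representation of $S_{k-2}$, the direct sum of the $\rho_\kappa$ for which $\kappa$ arises from $\lambda$ by deleting two boxes in different columns.
- *Frobenius's formula.* The trace of a transposition, divided by $d_\lambda$, is $\sum_i\lambda_i(\lambda_i-2i+1)/(k(k-1))$.
- *The hook length formula.* The dimension $d_\lambda$ is $k!$ divided by the product of the hook lengths.

**Lemma 6.4.** Let $2z\le k\le m$ and $z\le1+m/10$. If a partition $\lambda$ of $k$ has level $j$, then $\theta_z(\lambda)\le\exp(-zj/(4m))$.

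*Proof.* We use induction on $z$. The cases $z=0$ and $j=0$ are trivial. By Pieri's rule,

$$\theta_z(\lambda)=\sum_\kappa\frac{d_\kappa}{d_\lambda}\,\theta_{z-1}(\kappa).$$

The normalized trace of a transposition is at most $(\lambda_1-1)/(k-1)$. The weights $d_\kappa/d_\lambda$ therefore have total $\theta_1(\lambda)\le1-j/(2(k-1))$.

Every $\kappa$ has level at least $j-2$. We claim that those of level below $j$ have total weight at most $4j/(k-1)$. We may assume $4j<k-1$, so that $\lambda_1-\lambda_2\ge k-2j\ge2$.

Deleting the last box of the first row multiplies the dimension by $k^{-1}\prod\frac{h}{h-1}$, where $h$ ranges over the other hook lengths in that row. The boxes beyond column $\lambda_2$ contribute the telescoping product $\lambda_1-\lambda_2$. The multiplier is thus at least $1-2j/k$. For a second deletion it is at least $1-2j/(k-1)$. The resulting partition has level $j$ and weight at least $1-4j/(k-1)$, which proves the claim.

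Put $b=(z-1)/(4m)\le1/40$, so that $e^{2b}-1\le1/16$. The induction hypothesis gives

$$\theta_z(\lambda)\le e^{-bj}\Big(1-\frac j{2(k-1)}+(e^{2b}-1)\frac{4j}{k-1}\Big)\le e^{-bj}\Big(1-\frac j{4(k-1)}\Big)\le e^{-zj/(4m)}.\qquad∎$$

### 6.4 Proof of Theorem 6.1

**Step 1: One matching per window.** For $i=1,\dots,q$, let window $i$ consist of the $\ell$ rounds starting at round $25\ell(i-1)$. At the start of a window, declare all wires unmatched. In each round of the window, pair the unmatched wires of each batch uniformly at random, leaving at most one over. The result is a maximal matching $M_i$ of the window's meeting graph.

Let $L_t$ be generated by the transpositions of the pairs formed in round $t$. Outside the windows, let $L_t$ be trivial. This choice does not look ahead, so Lemma 6.2 applies.

Fix a partition $\lambda$ of $m$ with level $j\ge1$. For a matching $M$, let $\Pi_M$ be the orthogonal projection onto the vectors of $\rho_\lambda$ fixed by all transpositions in $M$. Transpositions within a window are disjoint, so

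$$\widehat{\mu'}(\lambda):=\sum_g\mu'(g)\rho_\lambda(g)=\Pi_{M_q}\cdots\Pi_{M_1}.$$

Plancherel's formula, with the Hilbert–Schmidt norm, reads

$$\chi^2(\mu')=\sum_{\lambda\ne(m)}d_\lambda\,\|\widehat{\mu'}(\lambda)\|_{\rm HS}^2.\tag{5}$$

**Step 2: One window, with some wires frozen.** Fix a window, with meeting graph $\Gamma$ and matching $M$. Put

$$z=\lceil m/400\rceil,\qquad s_0=1-e^{-m/2048},\qquad p=2^{-12}.$$

Call a set $B$ of wires *small* if $|B|\le m/400$. For small $B$, let $\Theta_B$ be the average of $\Pi_{M'}$ over all matchings $M'$ of $z$ pairs that avoid $B$. Define

$$D_B=\begin{cases}I-s_0(I-\Theta_B)&\text{if $B$ is small},\\ I&\text{otherwise.}\end{cases}$$

We claim that, in the positive semidefinite order,

$$\mathbb E\big[\Pi_M\mid\text{trajectories of the wires in }B\big]\preceq D_B.\tag{6}$$

Only small $B$ needs proof. Let $\mathcal E$ be the event $\nu(\Gamma-B)>2(z-1+|B|)$. It is independent of the wires in $B$, and it has probability at least $s_0$:

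- If $m<400$, then $z=1$ and $B$ is empty. Assumption (B) gives $\Pr[\mathcal E]\ge1/2\ge s_0$.
- If $m\ge400$, then $2(z-1)+3|B|\le m/80$, so $\nu(\Gamma)>m/64$ implies $\mathcal E$. Lemma 6.3 gives $\mathbb E\nu(\Gamma)\ge m/32$. Changing one wire changes $\nu(\Gamma)$ by at most $1$. McDiarmid's inequality [4] yields $\Pr[\nu(\Gamma)\le m/64]\le e^{-m/2048}$.

A maximal matching has at least half the size of a maximum one. On $\mathcal E$, the matching $M$ therefore has at least $z+|B|$ pairs, of which at least $z$ avoid $B$. Let $M'$ consist of $z$ such pairs chosen uniformly. Then $\Pi_M\preceq\Pi_{M'}$.

Given $\mathcal E$ and the wires in $B$, the construction is invariant under relabeling the other wires. So $M'$ is uniform among the matchings of $z$ pairs that avoid $B$. Outside $\mathcal E$ we use $\Pi_M\preceq I$. This proves (6).

Now let $B$ contain each wire independently with probability $p$. With $k=\lfloor m/400\rfloor+1$,

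$$\Pr[B\text{ is not small}]\le(emp/k)^k\le e^{-m/400}.$$

The matrix $\mathbb E_BD_B$ commutes with $\rho_\lambda$. By Schur's lemma it equals $\eta_\lambda I$ for a scalar $\eta_\lambda$. Taking traces and applying Lemma 6.4,

$$\eta_\lambda=1-s_0\Pr[B\text{ is small}]\,(1-\theta_z(\lambda))\le1-(1-x)^3,\qquad x=e^{-j/2048}.$$

The function $\log(1-(1-x)^3)/\log x$ is continuous and positive on $(0,e^{-1/2048}]$, and it tends to $1$ as $x\to0$. It is thus bounded below by a positive constant, and

$$\mathbb E_BD_B=\eta_\lambda I,\qquad\eta_\lambda\le e^{-cj}.\tag{7}$$

**Step 3: Transfer operators.** Let $\mathcal L$ be the Hilbert space of functions from $V^m$ to $d_\lambda\times d_\lambda$ matrices, with inner product

$$\langle G,F\rangle=\mathbb E_{x\sim\pi^{\otimes m}}\operatorname{tr}\big(G(x)^*F(x)\big).$$

Let $a_i$ and $b_i$ be the first and last rounds of window $i$. Define operators on $\mathcal L$ by

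$$(\mathbf A_iF)(y)=\mathbb E\big[\Pi_{M_i}F(X_{a_i})\Pi_{M_i}\mid X_{b_i}=y\big],\qquad(\mathbf R_iF)(y)=\mathbb E\big[F(X_{b_i})\mid X_{a_{i+1}}=y\big].$$

Write $Q_i=\Pi_{M_i}\cdots\Pi_{M_1}$ and $F_i(y)=\mathbb E[Q_iQ_i^*\mid X_{b_i}=y]$. The Markov property gives $F_1=\mathbf A_1I$ and $F_{i+1}=\mathbf A_{i+1}\mathbf R_iF_i$, where $I$ is the constant identity matrix. Hence

$$\mathbb E\|Q_q\|_{\rm HS}^2=\langle I,\mathbf A_q\mathbf R_{q-1}\mathbf A_{q-1}\cdots\mathbf R_1\mathbf A_1I\rangle.\tag{8}$$

The wires are independent, so $\mathbf R_i=R_i^{\otimes m}$, acting on each matrix entry. Here $R_i$ is the adjoint in $L^2(\pi)$ of a product of more than $24\ell$ transition matrices. Let $J$ denote expectation under $\pi$. By (A), $R_iJ=JR_i=J$ and $\|R_i-J\|\le p^2$. We can therefore factor

$$R_i=NS_iN,\qquad N=p\,{\rm Id}+(1-p)J,\qquad S_i=J+p^{-2}(R_i-J).$$

Each $S_i$ is a contraction, since it fixes the constants and is a contraction on their orthogonal complement. Put $\mathbf N=N^{\otimes m}$. This operator is self-adjoint and fixes $I$, and $\|I\|^2=d_\lambda$. From (8),

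$$\mathbb E\|Q_q\|_{\rm HS}^2\le d_\lambda\prod_{i=1}^q\|\mathbf N\mathbf A_i\mathbf N\|.\tag{9}$$

**Step 4: Contraction.** Expanding the tensor power gives $\mathbf NF=\mathbb E_BF_B$. Here $B$ is the random set of Step 2, and $F_B$ is the conditional expectation of $F$ given the coordinates in $B$.

Fix a window, drop its index, and write $\Pi=\Pi_M$. Let $B'$ be an independent copy of $B$. By cyclicity of the trace and Cauchy–Schwarz,

$$
\begin{aligned}
|\langle G,\mathbf N\mathbf A\mathbf NF\rangle|&=\big|\mathbb E\operatorname{tr}\big(G_{B'}(X_b)^*\,\Pi F_B(X_a)\Pi\big)\big|\\
&\le\big(\mathbb E\|G_{B'}(X_b)\Pi\|_{\rm HS}^2\big)^{1/2}\big(\mathbb E\|\Pi F_B(X_a)\|_{\rm HS}^2\big)^{1/2}.
\end{aligned}
$$

For fixed $B$, the matrix $F_B(X_a)$ is determined by the wires in $B$. Apply (6), and then Jensen's inequality, using $D_B\succeq0$:

$$\mathbb E\|\Pi F_B(X_a)\|_{\rm HS}^2\le\langle F_B,D_BF_B\rangle\le\langle F,D_BF\rangle.$$

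By (7), the average of the right side over $B$ is $\eta_\lambda\|F\|^2$. The same argument, applied to $G^*$ in round $b$, bounds the other expectation by $\eta_\lambda\|G\|^2$. So $\|\mathbf N\mathbf A\mathbf N\|\le\eta_\lambda$, and (9) gives

$$\mathbb E\|\widehat{\mu'}(\lambda)\|_{\rm HS}^2\le d_\lambda e^{-cjq}.\tag{10}$$

**Step 5: Summation.** Let $\bar\lambda$ be $\lambda$ without its first row. Counting standard tableaux by the entries below the first row gives $d_\lambda\le\binom mjd_{\bar\lambda}$. The squared dimensions at level $j$ thus sum to at most $\binom mj^2j!\le m^{2j}$. Combining this with (5), (10) and Lemma 6.2 proves Theorem 6.1. ∎

### 6.5 Proofs of Theorems 5.1 and 5.6

Assume (A) and (B). Choose $t_0$ so that a walk from any vertex is within total variation distance $\delta/(4m)$ of $\pi$ in round $t_0$. The law of the traffic from round $t_0$ onward is then within $\delta/4$ of the stationary law.

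Take $q=\lceil C\log(m/\delta)\rceil$, with $C$ so large that the bound in Theorem 6.1 is at most $\delta^2/4$. Starting at $t_0$, take two consecutive stretches of $25\ell q+1$ rounds. Let $\mu_1$ and $\mu_2$ be the corresponding factors of $\mu_X$.

We have $\mu_2*\mu_1-U=(\mu_2-U)*(\mu_1-U)$. By Cauchy–Schwarz,

$$\max_g|m!\,(\mu_2*\mu_1)(g)-1|\le\sqrt{\chi^2(\mu_1)\chi^2(\mu_2)}\le\tfrac12\big(\chi^2(\mu_1)+\chi^2(\mu_2)\big).$$

Under stationarity, Markov's inequality shows that this exceeds $\delta$ with probability at most $\delta/4$. Convolution with the remaining factors of $\mu_X$, on either side, cannot increase the maximum. So (2) fails with probability at most $\delta/2$. When (2) holds, $TV(\mu_X,U)\le\delta/2$. Both conclusions therefore hold for

$$T\ge t_0+C\ell\log(m/\delta).\tag{11}$$

For Theorem 5.6, assumption (A) bounds the distance from $\pi$ after $k\ell$ steps by $2^{-k}\pi_{\min}^{-1/2}$. We may thus take $t_0=O(\ell\log(m/(\delta\pi_{\min})))$.

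For Theorem 5.1, take $\ell=\max\{\lceil1/\alpha\rceil,\,t_{\rm meet}+1\}$. By (1), we may take $t_0=3t_{\rm mix}(\delta/m)$. From $\sigma^t\le2d(t)$ and $\log(1/\sigma)\le\alpha/\sigma$ we obtain

$$(1/\alpha-1)\log\big(m/(2\delta)\big)\le t_{\rm mix}(\delta/m).$$

Since $m/\delta\ge8$, the right side of (11) has the claimed order. ∎

### 6.6 Proof of Theorem 5.2

**Part 1.** Choose $v,v'$ and $S\subseteq V$ with $P^T(v,S)-P^T(v',S)=\bar d(T)=:r$. Let $k=\lfloor m/2\rfloor$. Place messages $1,\dots,k$ at $v$ and all others at $v'$.

Let $I_i$ indicate that message $i$ is delivered by a user in $S$, that is, $X_T(g(i))\in S$. The messages perform independent walks, so the $I_i$ are independent. If $g$ is replaced by an independent uniform permutation, the $I_i$ become exchangeable, and their joint law changes by at most $\delta$ in total variation.

The mean of $I_1-I_{k+1}$ is $r$ in the first case and $0$ in the second. Hence $r\le2\delta\le1/2$.

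Next, consider $\sum_{i\le k}(I_i-I_{k+i})$. Under exchangeability it is positive with probability at most $1/2$. In the protocol it has mean $kr$ and variance at most $k/2$. If $r>0$, Chebyshev's inequality gives $1-1/(2kr^2)\le1/2+\delta$. Thus $r^2\le2/k\le6/m$.

By (1),

$$d(7T)\le r^7\le2\delta\cdot\frac6m\cdot\frac1{16}\le\frac\delta m .$$

**Part 2.** Start the wires independently from $\pi$. Averaging over placements gives $\mathbb E\,TV(\mu_X,U)\le\delta$. Let $Z$ count the wires with no meeting in rounds $0,\dots,T$, and put $u=\Pr[\xi>T]$. We may assume $u>0$.

A wire with no meeting is fixed by $g$. So $Z\ge1$ implies $TV(\mu_X,U)\ge1-1/m\ge1/2$. It follows that $u\le\Pr[Z\ge1]\le2\delta\le1/2$.

Since $\mathbb EZ=mu$, Lemma 6.3 and Chebyshev's inequality give $1/2\le\Pr[Z=0]\le9/(mu^2)$. Therefore

$$u^9\le2\delta\cdot\frac{18}m\cdot\frac1{64}\le\frac\delta m .$$

**Part 3.** Let $s$ be the even member of $\{t_{\rm meet}-2,\,t_{\rm meet}-1\}$. Then $s\ge t_{\rm meet}/2$ and $\Pr[\xi>s]>1/2$.

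By reversibility, the operator $DP^{\otimes m}D$ in (3) is self-adjoint. So $\Pr[\xi>t]=\int x^t\,d\omega(x)$ for a positive measure $\omega$ on $[-1,1]$ of mass at most $1$. Since $s$ is even, Jensen's inequality gives $\Pr[\xi>ks]\ge\Pr[\xi>s]^k\ge2^{-k}$ for all integers $k\ge1$.

From $u\le1/2$ we have $T>s$, and thus

$$u\ge2^{-\lceil T/s\rceil}\ge2^{-4T/t_{\rm meet}}.$$

Part 2 now yields $T\ge t_{\rm meet}\log(m/\delta)/(36\log2)$, and $36\log2<25$.

**The two-sided estimate.** If $t_{\rm meet}\ge3$, parts 1 and 3 match Theorem 5.1. If $t_{\rm meet}\le2$ and $\sigma\ge1/4$, then (1) gives $t_{\rm mix}(\delta/m)\ge\log(m/(2\delta))/\log4$, so part 1 alone matches it. ∎

## 7 Conclusion

Against a fixed passive coalition, and with ideal encryption, network shuffling implements the entire shuffler even when all traffic is public. For lazy walks and worst-case placement, the number of rounds it needs is determined up to constants by a mixing time and a meeting time.

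Several questions remain. Our universal constants are large, and deployment would need much sharper ones. When $\sigma<1/4$ and $t_{\rm meet}\le2$, our general bounds differ by an additive $O(\log(m/\delta))$; heavily loaded dense networks may shuffle faster than our upper bound. Finally, we do not treat users who drop or misroute packets, or coalitions chosen after seeing the traffic.
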